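# On the Axes Found by Transformation Re-transformation in $L_p$ Depth Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine invariant $L_p$ depth classifiers take their coordinate axes from a transformation re-transformation (TR) matrix. This matrix is built from $d+1$ observations selected only for being nearly orthogonal after standardization. We ask whether such a selection can find the axes of an $l_p$-symmetric density. For exponential power densities in growing dimension, the answer changes at $p=2$. If $p<2$, the squared cosine between the TR matrix and the true axes converges to the value of the selection criterion itself, once that value is large enough. If $p\ge2$, the cosine converges to zero. For $p<2$ we also find the sharp sample size at which an acceptable subset first appears. In the orthonormalized TR axes, the best fitting exponent is $\min\{p,2\}$.

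**Short title**: Axes of the TR matrix

## 1 Introduction

Mahalanobis depth needs only a scatter matrix, since all square roots of that matrix give the same Euclidean norm. An $L_p$ depth with $p\neq2$ also needs a set of axes. Dutta and Ghosh (2016) built $L_p$ depth classifiers for densities of the form $\psi(\|A(x-b)\|_p)$, with $p$ selected from the data. Their consistency theorems assume that $A$ can be estimated up to a constant, which is part of their condition (C1). To compute the classifiers, they estimate $A$ by the TR technique of Chakraborty and Chaudhuri (1996).

The technique is as follows. For distinct indices $\alpha=(i_1,\ldots,i_d,i_0)$ in a sample of size $n$, let $\mathbb X(\alpha)$ be the matrix with columns $X_{i_k}-X_{i_0}$. With $\hat\Sigma$ the sample dispersion matrix, put
$$\mathbb Z(\alpha)=\mathbb X(\alpha)^T\hat\Sigma^{-1}\mathbb X(\alpha),\qquad \rho_n(\alpha)=\frac{\{\det\mathbb Z(\alpha)\}^{1/d}}{\operatorname{tr}\mathbb Z(\alpha)/d}.$$
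This is the determinant-to-trace ratio, normalized to equal one exactly when $\mathbb Z(\alpha)$ is a multiple of the identity. One either maximizes $\rho_n$, or searches until $\rho_n(\alpha)\ge\tau$. Dutta and Ghosh take $\tau=0.99$ and set $\hat A=\mathbb X(\alpha)^{-1}$.

The criterion does not change when the standardized data are rotated. Existing theory accordingly describes $\mathbb X(\alpha)\mathbb X(\alpha)^T$ (see, e.g., Chakraborty, 2001), which does not determine the axes. Yet the classifier depends on the axes. *Which axes does the TR technique actually select?*

We answer this for the exponential power densities used in the examples of Dutta and Ghosh,
$$f(x)=|\det A|\,c_p^d\exp\{-\|A(x-b)\|_p^p\},\qquad c_p^{-1}=2\Gamma(1+1/p),\quad 1\le p<\infty. \tag{1}$$
The coordinates of $A(X-b)$ are independent, with variance $\sigma^2=\Gamma(3/p)/\Gamma(1/p)$. It turns out that the selection nearly finds the true axes in high dimension when $p<2$, and misses them when $p\geq 2$.

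The intuition is that a random matrix can become nearly orthogonal in two ways. All $d^2$ entries can cooperate, at a cost of order $d^2$ in log-probability. Or each column can contain one entry of order $\sqrt d$, at a cost of order $d^{1+p/2}$. The second way is cheaper exactly when $p<2$, and it points the columns along the axes.

The speed $d^{1+p/2}$, and the device of splitting a matrix into a bounded part and a sparse part, are due to Bordenave and Caputo (2014). They proved a large deviation principle for the spectrum of Wigner matrices, and Groux (2017) treated sample covariance matrices. These are the closest earlier results that we know of. They concern the spectral measure, of which the TR ratio is not a continuous function. We determine the orientation of the conditioned matrix, and also that of the best subset of a sample.

## 2 Alignment of the TR Matrix

The axes in (1) are defined only up to order and sign. Let $\mathcal S_d$ be the set of signed permutation matrices. For a non-zero $d\times d$ matrix $B$, define
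$$\rho(B)=\frac{|\det B|^{2/d}}{\|B\|_F^2/d},\qquad a(B)=\max_{P\in\mathcal S_d}\operatorname{tr}(P^TB),\qquad \gamma(B)=\frac{a(B)}{\sqrt d\,\|B\|_F}.$$
Thus $\gamma(B)$ is the cosine of the smallest Frobenius angle between $B$ and a signed permutation. We measure the alignment of the TR matrix by $\gamma(A\mathbb X(\alpha))$. Condition (C1) would force it to converge to one.

### 2.1 The threshold rule in large samples

A random search stopped at the first success picks $\alpha$ uniformly from $\{\alpha:\rho_n(\alpha)\ge\tau\}$. We call this the threshold rule. Let $X_0,\ldots,X_d$ be independent with density (1), where $A=I$ and $b=0$. Let $\mathbb X$ have columns $X_j-X_0$, and let $\mathbb X_\tau$ have the conditional law of $\mathbb X$ given $\rho(\mathbb X)\ge\tau$.

**Theorem 1:** *Fix $p\ge1$ and $0<\tau<1$. For each $d\ge2$, under the threshold rule, $A\mathbb X(\alpha)$ converges in distribution to $\mathbb X_\tau$ as $n\to\infty$. As $d\to\infty$, the following hold.*

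*(a) If $p<2$ and $\tau\ge0.8$, then*
$$\gamma^2(\mathbb X_\tau)\stackrel{P}{\to}\tau\qquad\text{and}\qquad-\log P\{\rho(\mathbb X)\ge\tau\}\sim d\left(\frac{\sigma^2d\,\tau}{1-\tau}\right)^{p/2}.$$

*(b) If $p\ge2$, then $\gamma(\mathbb X_\tau)\stackrel{P}{\to}0$.*

Since $\mathbb X_\tau$ has a Lebesgue density, the threshold rule does not satisfy (C1) in any fixed dimension. Part (a) shows that it nevertheless comes close in high dimension. With $\tau=0.99$, a signed permutation accounts for 99% of the squared norm of the standardized TR matrix when $p<2$. When $p\ge2$, it accounts for a vanishing fraction. The probability in (a) is the limiting success rate of one trial of the search.

### 2.2 The best subset of a finite sample

We now let $n$ and $d$ grow together. Let $\alpha_0$ maximize $\rho_n$ over all choices of $\alpha$.

**Theorem 2:** *Let $d\to\infty$.*

*(a) Suppose that $1\le p<2$ and $\log n\sim(t\sigma^2d)^{p/2}$ for a constant $t>1$. Then*
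$$\rho_n(\alpha_0)\stackrel{P}{\to}\frac{t}{t+2}\qquad\text{and}\qquad\gamma^2(A\mathbb X(\alpha_0))\stackrel{P}{\to}\frac{t}{t+2}.$$

*(b) Suppose that $p\ge2$ and $d^3\le n\le\exp(d^{\,\beta})$ for some $\beta<1$. Then $\rho_n(\alpha_0)\le1/(2e)+o_P(1)$ and $\max_\alpha\gamma(A\mathbb X(\alpha))\stackrel{P}{\to}0$.*

For $p<2$ and $\tau>1/3$, an acceptable subset therefore first appears at
$$\log n\sim\left(\frac{2\sigma^2d\,\tau}{1-\tau}\right)^{p/2}.$$
For $p=1$ and $\tau=0.99$, this is $\log n\sim\sqrt{396\,d}$. The factor 2, which is absent from Theorem 1, comes from the base point $X_{i_0}$. A sample of this size contains no point unusually close to the centre.

Sample sizes between the regimes of Theorems 1 and 2 are not covered here. Neither are generators $\psi$ other than that of (1).

## 3 Classification with the Selected Axes

The TR matrix gives only an approximate square root of $\hat\Sigma^{-1}$. The corresponding exact square root is
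$$\tilde A=\mathbb Z(\alpha)^{-1/2}\,\mathbb X(\alpha)^T\hat\Sigma^{-1}.$$
It is also affine equivariant, and it is proportional to $\hat A$ when $\rho_n(\alpha)=1$. Under the threshold rule, it converges in distribution to $\sigma^{-1}Q_\tau^TA$, where $Q_\tau=\mathbb X_\tau(\mathbb X_\tau^T\mathbb X_\tau)^{-1/2}$ is orthogonal.

Dutta and Ghosh select the exponent from a finite set $\mathcal P\subset[1,\infty)$ by an estimated likelihood. We study the population version of that criterion. For an orthogonal matrix $Q$, let $Y=Q^TA(X-b)$, where $X$ has density (1), and put
$$\ell_Q(q)=\sup_\psi E\log\psi(\|Y\|_q).$$
The supremum is over all $\psi$ for which $\psi(\|\cdot\|_q)$ is a density. Maximizing $\ell_Q$ over $\mathcal P$ is the same as minimizing the Kullback-Leibler divergence.

**Theorem 3:** *Suppose that $\mathcal P$ contains $\min\{p,2\}$. There is a $\tau_0<1$, depending only on $p$ and $\mathcal P$, with the following property. For each $\tau\in[\tau_0,1)$, with probability tending to one as $d\to\infty$, the unique maximizer of $\ell_{Q_\tau}$ over $\mathcal P$ is $\min\{p,2\}$.*

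The theorem concerns $\tilde A$. We do not prove its analogue for $\hat A$, which would require control of the smallest singular values of $\mathbb X_\tau$.

For $p>2$, the selected depth is thus Mahalanobis depth, even if the true exponent belongs to $\mathcal P$. With a common scatter matrix, the maximum depth classifier is then linear discriminant analysis, and its loss does not vanish with the dimension.

For example, take $A=I$, equal priors, and centres that differ by $\theta d^{-1/2}(1,\ldots,1)^T$. By the central limit theorem, the risk of the linear rule tends to $\Phi(-\theta/2\sigma)$. By local asymptotic normality, the Bayes risk tends to $\Phi(-\theta\sqrt{I_p}/2)$, where $I_p=p^2\Gamma(2-1/p)/\Gamma(1/p)$ is the Fisher information for location. At $p=8$, the ratio $\sigma^2I_p$ of the squared signals is about $2.55$.

## Appendix: Proofs and Mathematical Details

By affine equivariance, we take $A=I$ and $b=0$. For a matrix, $\|\cdot\|_p$ is the entrywise norm, $s_1\ge\cdots\ge s_d$ are the singular values, and $\|\cdot\|_*$ is their sum. The Euclidean norm of a vector is $|\cdot|$. The positive constants $c$ and $C$ do not depend on $d$. Put
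$$K=(\log d)^2,\qquad\delta=1/\log d,\qquad\Pi=I-\mathbf 1\mathbf 1^T/d,$$
and
$$\kappa(u)=\max_{y\ge0}(u+y)e^{-y}=\begin{cases}e^{u-1},&0\le u\le1,\\ u,&u\ge1.\end{cases}$$
Note that $\log\kappa$ is concave.

We use Talagrand's inequality (see Ledoux, 2001) in the following form. If $F$ is a convex, $L$-Lipschitz function of independent variables bounded by $K$, then
$$P(|F-EF|\ge y)\le C\exp\{-cy^2/(KL)^2\}.$$

Split each observation as $X_j=G_j+M_j$, where $G_j$ keeps the coordinates of absolute value at most $K$. Write $X=G+M$ for the matrix with columns $X_1,\ldots,X_d$, and $\bar X,\bar G,\bar M$ for the averages of the columns. Non-zero entries of $M$ exceed one in absolute value, so $\|M\|_1\le\|M\|_p^p$. For fixed $\theta<1$, we have $Ee^{\theta|M_{11}|^p}=1+o(d^{-2})$. Hence, for large $d$ and all $y$,
$$P(\|M\|_p^p\ge y)\le2e^{-\theta y},\qquad P(\|M_j\|_p^p\ge y)\le2e^{-\theta y}. \tag{2}$$

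Our first lemma is a version of a known second moment formula for determinants (compare Fyodorov and Khoruzhenko, 2007).

**Lemma 1**: Let $Y=N+W$, where $N$ is a fixed $d\times d$ matrix and $W$ has independent centred entries with variances at most $\sigma^2$. Let $\zeta$ be a standard complex normal variable. For every $\eta\ge0$,
$$E\det(Y^TY+\eta I)\le E\prod_{i=1}^d\left\{s_i^2(N)+|\sqrt\eta+\sigma\zeta|^2\right\}.$$

**Proof of Lemma 1**: By the Cauchy-Binet formula, $\det(Y^TY+\eta I)$ is the sum of the squared minors of $Y$, those of order $k$ having weight $\eta^{d-k}$. Expand each minor as a multilinear polynomial in the entries of $W$. Distinct monomials are orthogonal.

A minor of $N$ of order $l$ lies in $\binom{d-l}{j}^2$ minors of order $l+j$. In each of them, it multiplies $j!$ monomials. Let $e_l$ be the $l$-th elementary symmetric function of the $s_i^2(N)$. The expectation is then at most
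$$\sum_le_l\sum_j\binom{d-l}{j}^2j!\,\sigma^{2j}\eta^{d-l-j}=\sum_le_l\,E|\sqrt\eta+\sigma\zeta|^{2(d-l)},$$
which is the stated bound. $\Box$

**Lemma 2**: For $x_0\in\mathbb R^d$, put $B=X-x_0\mathbf 1^T$ and
$$u_i=\frac{s_i^2(M\Pi)}{\sigma^2d},\qquad\bar u=\frac1d\sum_iu_i,\qquad v=\frac{|\bar X-x_0|^2}{\sigma^2d},\qquad S=1+\bar u+v.$$
There is an event $\Omega$, depending only on $X$, with $P(\Omega^c)\le C\exp\{-cd^2/(\log d)^8\}$, on which $|\bar G|=o(\sqrt d)$. On $\Omega$, uniformly over $\|M\|_1\le d^2/K^2$ and $|x_0|\le d^3$,
$$\log\rho(B)\le\frac1d\sum_i\log\kappa(u_i)-\log S+o(1), \tag{3}$$
$$\gamma(B)=\frac{a(M)}{\sigma d^{3/2}S^{1/2}}+o(1). \tag{4}$$

**Proof of Lemma 2**: We first estimate $\|B\|_F$. Apply Talagrand's inequality, with $y=\delta d$, to $\|G\Pi\|_F$ and to $\|G(I-\Pi)\|_F=\sqrt d\,|\bar G|$. Outside an event of the stated probability, these equal $(1+o(1))\sigma d$ and $o(d)$, respectively.

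The decomposition $B=X\Pi+(\bar X-x_0)\mathbf 1^T$ is orthogonal. Also, $|\langle G\Pi,M\Pi\rangle|\le2K\|M\|_1=o(d^2)$. Therefore
$$\|B\|_F^2=\sigma^2d^2(S+o(1)). \tag{5}$$
Since
$$|a(B)-a(M)|\le Kd+\|x_0\|_1\le2Kd+\|M\|_1/d+\sigma d\sqrt v,$$
we obtain (4).

For the determinant, condition on $M$. The entries of $G$ remain independent and centred, with variances at most $\sigma^2$. Let $Y=M\Pi+G$, $\eta=\delta^2\sigma^2d$ and $F=\log\det(Y^TY+\eta I)$. With $w=|\zeta|^2/d$,
$$\frac{s_i^2(M\Pi)+|\sqrt\eta+\sigma\zeta|^2}{\sigma^2d}\le u_i+(1+\delta)(w+\delta)\le(1+\delta)^2\kappa(u_i)\exp\left(\frac{w+\delta}{1+\delta}\right).$$
Now $E\exp\{|\zeta|^2/(1+\delta)\}=1+1/\delta$. So Lemma 1 and Jensen's inequality give
$$E(F\mid M)\le d\log(\sigma^2d)+\sum_i\log\kappa(u_i)+3\delta d+\log(1+1/\delta).$$

For concentration we follow Guionnet and Zeitouni (2000). The function $s\mapsto\log(s^2+\eta)$ is the difference of two even convex functions, each with Lipschitz constant $\eta^{-1/2}$. Summing either of them over the singular values of $Y$ gives a convex function of $G$, with Lipschitz constant $\sqrt{d/\eta}=1/(\delta\sigma)$. Hence $F\le E(F\mid M)+2\delta d$ outside an event of conditional probability at most $C\exp(-c\delta^4d^2/K^2)$. We remove this event as well to define $\Omega$.

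Finally, $B-Y=(\bar M-x_0)\mathbf 1^T$ has rank at most one. Thus $s_{i+1}(B)\le s_i(Y)$, and
$$(\det B)^2\le\|B\|_F^2\,\eta^{-1}e^F.$$
The factor $\|B\|_F^2/\eta$ is bounded by a power of $d$. Together with (5), this proves (3). $\Box$

**Lemma 3**: Let $1\le p<2$. For every $d\times d$ matrix $B$, the quantity $\Delta=\|B\|_p^p-\sum_is_i^p(B)$ is non-negative, and
$$0\le\|B\|_*-a(B)\le2d^{1-1/p}\left(\frac{4\Delta}{2-p}\right)^{1/p}.$$

**Proof of Lemma 3**: Let $b_j$ denote the columns of $B$. The eigenvalues of $B^TB$ majorize its diagonal, so
$$\sum_is_i^p(B)\le\sum_j|b_j|^p\le\|B\|_p^p.$$
This classical inequality gives $\Delta\ge0$.

If $\|b\|_p=1$ and $x=\|b\|_\infty^p$, then $|b|^p\le x^{1-p/2}\le1-(1-p/2)(1-x)$. By homogeneity,
$$\sum_j\left(\|b_j\|_p^p-\|b_j\|_\infty^p\right)\le\frac{2\Delta}{2-p}.$$
The same bound holds for the rows.

Mark one largest entry, in absolute value, in each column and one in each row. Let $B^*$ keep only the entries marked twice. Then $E=B-B^*$ satisfies $\|E\|_p^p\le4\Delta/(2-p)$. The first display, applied to $E$, gives $\|E\|_*\le d^{1-1/p}\|E\|_p$.

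Each row and column of $B^*$ has at most one non-zero entry, so $a(B^*)=\|B^*\|_*$. Since $|\operatorname{tr}(P^TH)|\le\|H\|_*$ for every matrix $H$ and every $P\in\mathcal S_d$,
$$\|B\|_*\ge a(B)\ge a(B^*)-\|E\|_*\ge\|B\|_*-2\|E\|_*.\qquad\Box$$

**Corollary 1:** Let $1\le p<2$ and $r^2=t\sigma^2d$, with $t>0$ fixed. Suppose that $\|M\|_p^p\le(1+o(1))dr^p$, and that the empirical distribution of the $u_i$ converges to the point mass at $t$. Then $a(M)=(1+o(1))dr$.

**Proof of Corollary 1**: We have $s_i(M)\ge s_i(M\Pi)$. Hence $\sum_is_i^p(M)\ge(1-o(1))dr^p$ and $\|M\|_*\ge(1-o(1))dr$. On the other hand, $\|M\|_*\le d^{1-1/p}\|M\|_p\le(1+o(1))dr$. Now apply Lemma 3 with $\Delta=o(dr^p)$. $\Box$

**Lemma 4**: Fix $t'>1$ and put $r'^2=t'\sigma^2d$. Condition all diagonal entries of $X$ to lie in $[r',r'+1]$. Then, with probability at least $(1-1/t')/8-o(1)$,
$$\rho(\mathbb X)\ge\frac{t'}{t'+2}-o(1).$$
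If we also condition on $|X_0|\le1$, the same holds with $t'/(t'+1)$ in place of $t'/(t'+2)$.

**Proof of Lemma 4**: Given the diagonal part $D$ of $X$, we have $E\det X=\det D$. Lemma 1 with $\eta=0$ gives
$$E(\det X)^2\le(\det D)^2\,Ee^{|\zeta|^2/t'}=\frac{(\det D)^2}{1-1/t'}.$$
By the Paley-Zygmund inequality, $|\det X|\ge r'^d/2$ with probability at least $(1-1/t')/4$.

The determinant of $\mathbb X=X-X_0\mathbf 1^T$ is affine in $X_0$, and $X_0$ is symmetric and independent of $X$. So $|\det\mathbb X|\ge|\det X|$ with conditional probability at least $1/2$.

Lastly, $\|X\|_F^2=\sigma^2d^2(t'+1+o_P(1))$ and $X_0^TX\mathbf 1=O_P(d^{3/2})$. The term $d|X_0|^2$ is $\sigma^2d^2(1+o_P(1))$ in the first case and at most $d$ in the second. Substituting in the definition of $\rho$ completes the proof. $\Box$

**Proof of Theorem 1**: For fixed $d$, we have $\hat\Sigma\to\sigma^2I$ almost surely. Hence $\rho_n(\alpha)/\rho(\mathbb X(\alpha))\to1$ uniformly in $\alpha$. For a bounded continuous $g\ge0$, the conditional mean of $g(\mathbb X(\alpha))$ given the sample is eventually bounded above and below by ratios of $U$-statistics. Their kernels are $g\,\mathbf 1\{\rho\ge\tau\pm\varepsilon\}$ and $\mathbf 1\{\rho\ge\tau\mp\varepsilon\}$. Since $P(\rho(\mathbb X)=\tau)=0$ and $P(\rho(\mathbb X)>\tau)>0$, the strong law for $U$-statistics gives the first assertion.

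*(a)* Put $t=\tau/(1-\tau)\ge4$ and $r^2=t\sigma^2d$. For $t'>t$, the two conditioning events in Lemma 4 have joint probability $\exp\{-(1+o(1))dr'^p\}$, and $t'/(t'+1)>\tau$. Letting $t'\downarrow t$, we get
$$P\{\rho(\mathbb X)\ge\tau\}\ge\exp\{-(1+o(1))dr^p\}. \tag{6}$$
Here $dr^p$ is of order $d^{1+p/2}$. The events $\Omega^c$ and $\{|X_0|>d^3\}$ have negligible probability compared with (6). By (2), so does $\{\|M\|_p^p>(1+\varepsilon)dr^p\}$ for each $\varepsilon>0$. Outside these events, Lemma 2 applies with $x_0=X_0$.

Define $h(u)=\log\{\kappa(u)/(1+u)\}$, $\lambda=(2/p)(1-\tau)t^{-p/2}$ and
$$R(u)=\log\tau+\lambda(u^{p/2}-t^{p/2})-h(u).$$
We claim that $R(u)>0$ for $u\ne t$.

- On $[1,\infty)$, the derivative of $h$ with respect to $u^{p/2}$ is $(2/p)u^{-p/2}/(1+u)$. This is strictly decreasing and equals $\lambda$ at $u=t$. Since $h(t)=\log\tau$, the claim holds there.
- On $[0,1]$, we have $h\le-\log2$. So $R\ge\log\tau-2(1-\tau)+\log2$, which is positive for $\tau\ge0.8$.

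Moreover, $R$ is continuous and tends to infinity with $u$.

By Jensen's inequality, $J=\log S-d^{-1}\sum_i\log(1+u_i)$ is non-negative. By Lemma 3, $d^{-1}\sum_iu_i^{p/2}\le t^{p/2}\|M\|_p^p/(dr^p)$. So on $\{\rho(\mathbb X)\ge\tau\}$, inequality (3) gives
$$0\le J+\frac1d\sum_iR(u_i)\le\lambda t^{p/2}\left(\frac{\|M\|_p^p}{dr^p}-1\right)+o(1). \tag{7}$$
In particular, $\|M\|_p^p\ge(1-o(1))dr^p$. With (2), this gives the upper bound matching (6).

It also follows that $\|M\|_p^p/(dr^p)\to1$ in conditional probability, given $\rho(\mathbb X)\ge\tau$. By (7), $J\to0$ and the empirical distribution of the $u_i$ converges to the point mass at $t$. Its moment of order $p/2$ is bounded, so $d^{-1}\sum_i\log(1+u_i)\to\log(1+t)$. Hence $S\to1+t$. Corollary 1 and (4) now give $\gamma^2\to t/(1+t)=\tau$.

*(b)* First let $p=2$. The law of $\mathbb X_\tau$ is invariant under left multiplication by rotations. For a uniformly distributed rotation $O$ and fixed $B$ and $P$, concentration on $SO(d)$ (see Ledoux, 2001) gives
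$$P\left\{\operatorname{tr}(P^TOB)>\varepsilon\sqrt d\,\|B\|_F\right\}\le2e^{-c\varepsilon^2d^2}.$$
A union bound over the $2^dd!$ signed permutations proves the assertion.

Now let $p>2$. Fix an orthogonal matrix $O$ with entries bounded by $\sqrt{2/d}$, such as the discrete cosine transform. At least half of the volume of the cube $[-\varepsilon,\varepsilon]^{d\times d}$ consists of matrices $E$ with $s_1(E)\le C\varepsilon\sqrt d$ (see, e.g., Vershynin, 2018, Section 4.4).

Suppose that $X=\sqrt d\,O+E$ for such an $E$, and that $|X_0|\le\varepsilon$. Then all singular values of $\mathbb X$ lie within $(C+1)\varepsilon\sqrt d$ of $\sqrt d$. For a small fixed $\varepsilon$, this implies $\rho(\mathbb X)\ge\tau$. The density of $X$ is at least $e^{-Cd^2}$ at these matrices, and $P(|X_0|\le\varepsilon)\ge e^{-Cd\log d}$. Thus
$$P\{\rho(\mathbb X)\ge\tau\}\ge e^{-Cd^2}.$$

Given $X_0$, the density of $\mathbb X$ is at most $c_p^{d^2}$. So $P(\|\mathbb X\|_F\le\varepsilon'd)\le(C\varepsilon')^{d^2}$. Markov's inequality also gives
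$$P\left(\|X\|_p^p+\|X_0\|_p^p\ge Ld^2\right)\le2^{(d^2+d)/p}e^{-Ld^2/2}.$$
Take $\varepsilon'$ small and $L$ large. With conditional probability tending to one,
$$\|\mathbb X\|_F\ge\varepsilon'd\qquad\text{and}\qquad\|X\|_p^p+\|X_0\|_p^p\le Ld^2. \tag{8}$$
By Hölder's inequality, $a(\mathbb X)\le d^{1-1/p}(\|X\|_p+\|X_0\|_p)=O(d^{1+1/p})$. Hence $\gamma(\mathbb X)=O(d^{1/p-1/2})$, which tends to zero. $\Box$

**Proof of Theorem 2**: In both parts, $n\ge d^3$ and $\log n=O(d^{\,\beta})$ for some $\beta<1$. Since $E\|\hat\Sigma-\sigma^2I\|_F^2=O(d^2/n)$, we have $\rho_n(\alpha)=(1+o_P(1))\rho(\mathbb X(\alpha))$ uniformly in $\alpha$.

By union bounds, the following hold with probability tending to one.

- The event $\Omega$ occurs for each of the at most $n^d$ ordered $d$-tuples of observations.
- $|G_j|^2=(1+o(1))\sigma^2d$ for all $j\le n$, by Talagrand's inequality.
- $\|M_j\|_1\le\|M_j\|_p^p\le(1+o(1))\log n$ for all $j\le n$, by (2).

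Lemma 2 therefore applies to every $\mathbb X(\alpha)$, with $x_0=X_{i_0}$. Moreover,
$$|\bar X-X_{i_0}|^2\ge|\bar G-G_{i_0}|^2-4K\|\bar M-M_{i_0}\|_1=(1-o(1))\sigma^2d.$$
So $v\ge1-o(1)$ for every $\alpha$. By (3) and the concavity of $\log\kappa$,
$$\log\rho(\mathbb X(\alpha))\le\frac1d\sum_i\log\kappa(u_i)-\log S+o(1)\le\log\frac{\kappa(\bar u)}{2+\bar u}+o(1). \tag{9}$$
The function $\kappa(u)/(2+u)$ is strictly increasing.

*(a)* Put $r^2=t\sigma^2d$. For every $j$, we have $|M_j|\le\|M_j\|_p\le(1+o(1))r$. Hence $\bar u\le t+o(1)$, and (9) bounds all the ratios by $t/(t+2)+o(1)$.

For the lower bound, fix $1<t'<t$. Form $d$ disjoint batches, each consisting of one base point and $d$ groups of $\lfloor n/(2d^2)\rfloor$ observations. A given coordinate falls in $[r',r'+1]$ with probability $n^{-(t'/t)^{p/2}+o(1)}$. So, with probability tending to one, the $i$-th group of every batch contains an observation whose $i$-th coordinate lies in this interval.

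Take the first such observation in each group. The batches then give $d$ independent matrices distributed as in the first part of Lemma 4. With probability tending to one, at least one of them has ratio $t'/(t'+2)-o(1)$ or more. Letting $t'\uparrow t$ proves the first limit.

At $\alpha_0$, all the inequalities in (9) are therefore asymptotic equalities. This forces $\bar u\to t$, $S\to t+2$ and
$$\frac1d\sum_i\left\{\log t+\frac{u_i-t}{t}-\log\kappa(u_i)\right\}\to0.$$
Since $t>1$, the expression in braces is positive for $u_i\ne t$. It is also continuous and tends to infinity with $u_i$. So the empirical distribution of the $u_i$ converges to the point mass at $t$. Corollary 1 and (4) give $\gamma^2(\mathbb X(\alpha_0))\to t/(t+2)$.

*(b)* Here $|M_j|^2\le\|M_j\|_p^p=o(d)$ for all $j$. Hence $\bar u\to0$ and $a(M)\le\sqrt d\,\|M\|_F=o(d^{3/2})$, uniformly in $\alpha$. The two assertions follow from (9) and (4), since $\kappa(0)=1/e$. $\Box$

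**Proof of Theorem 3**: We first approximate the criterion, uniformly over orthogonal $Q$. Let $\xi$ be a new observation and $Y=Q^T\xi$. Let $\nu_Q$ be the average of the laws of $Y_1,\ldots,Y_d$, and put $m_q=\int|y|^q\,d\nu_Q(y)$. Each $Y_i$ is log-concave with variance $\sigma^2$. So every $m_q$ is bounded away from zero and infinity.

The optimal $\psi$ is the one that reproduces the law of $\|Y\|_q$ (see Lemma 1 of Dutta and Ghosh, 2016). With $H$ denoting differential entropy and $V_q=c_q^{-d}/\Gamma(1+d/q)$ the volume of the unit $l_q$ ball,
$$\ell_Q(q)=-\log(dV_q)-d\,E\log\|Y\|_q-H(\log\|Y\|_q).$$

The variable $\|\xi\|_p^p$ has a gamma law with shape $d/p$ and is independent of the direction of $\xi$. Also, $\|Y\|_q/\|\xi\|_p$ is a function of that direction and lies in $[1/d,d]$. Two facts follow. First, $E(\log\|Y\|_q)^2=O(\log^2d)$, so the entropy is at most $O(\log d)$. Second, the entropy is at least $H(\log\|\xi\|_p)\ge-C\log d$.

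The law of $\xi$ is a product of log-concave laws. It satisfies a Poincaré inequality with a dimension-free constant, and hence has exponential concentration (Bobkov, 1999; Ledoux, 2001). The function $d^{-1/q}\|Q^T\xi\|_q$ has Lipschitz constant at most $d^{-\min\{1/q,1/2\}}$. So it lies within $o(1)$ of $m_q^{1/q}$, outside an event of polynomially small probability. By the Cauchy-Schwarz inequality,
$$E\log\|Y\|_q=q^{-1}\log(dm_q)+o(1).$$
Stirling's formula now gives
$$d^{-1}\ell_Q(q)=\log c_q-q^{-1}\log(qe\,m_q)+o(1). \tag{10}$$

The main term in (10) is the expected log-likelihood under $\nu_Q$ of the univariate exponential power law with exponent $q$, maximized over scale. If $\nu_Q$ were such a law with exponent $q_0$, this term would be uniquely maximized at $q_0$. All moments of $\nu_Q$ are uniformly bounded and $\mathcal P$ is finite. It therefore suffices to show that, for $\tau$ near one, $\nu_{Q_\tau}$ is weakly close to an exponential power law with exponent $\min\{p,2\}$. For $p=2$, this is immediate.

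Put $\bar r=\|\mathbb X_\tau\|_F/\sqrt d$. By the arithmetic-geometric mean inequality,
$$\|\mathbb X_\tau/\bar r-Q_\tau\|_F^2=2d-2\|\mathbb X_\tau\|_*/\bar r\le2d(1-\sqrt\tau). \tag{11}$$

Suppose that $p<2$. By Theorem 1(a), some $P\in\mathcal S_d$ satisfies $\|\mathbb X_\tau/\bar r-P\|_F^2=2d(1-\sqrt\tau)+o_P(d)$. Hence
$$\|Q_\tau-P\|_F^2\le8d(1-\sqrt\tau)+o_P(d).$$
Couple $Q_\tau^T\xi$ with $P^T\xi$. The squared quadratic Wasserstein distance from $\nu_{Q_\tau}$ to the law of $\xi_1$ is then at most $8\sigma^2(1-\sqrt\tau)+o_P(1)$, as required.

Suppose that $p>2$. We have $\mathbb X_\tau\Pi=X\Pi$ and $\|Q_\tau(I-\Pi)\|_F=1$. So (11) gives
$$\|Q_\tau-X\Pi/\bar r\|_F\le\{2d(1-\sqrt\tau)\}^{1/2}+1.$$
By (8), $\bar r^2\ge\varepsilon'^2d$, and the columns of $X\Pi$ satisfy
$$\sum_i\|(X\Pi)_i\|_\infty^2\le d^{1-2/p}\|X\Pi\|_p^2=O(d^{1+2/p})=o(d^2).$$
The columns $w_i$ of $Q_\tau$ thus satisfy
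$$\frac1d\sum_i\|w_i\|_\infty^2\le4(1-\sqrt\tau)+o_P(1).$$
By the Berry-Esseen theorem, the law of $w_i^T\xi$ is within $C\|w_i\|_\infty$ of $N(0,\sigma^2)$ in Kolmogorov distance, where $C$ depends only on $p$. Averaging over $i$ completes the proof. $\Box$
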